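# Cross-Entropy Diffusions Have Bounded Inefficiency for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A categorical variable can be generated by embedding its $k$ values in $\mathbb R^d$ and running a continuous diffusion. Bhatt, Gupta, Montanari and Tandon showed that, if the denoiser is learned separately at each noise level, the cross-entropy loss minimizes the asymptotic covariance of the generated class probabilities. Two issues remained: $(i)$ their limit theorem assumes that the ends of the time interval are negligible; $(ii)$ they could compare the covariance with that of maximum likelihood only for $k=2$, and asked about general $k$. We settle both for cross-entropy. We prove the central limit theorem with no endpoint assumption. We show that, with a suitable distribution of noise levels, its covariance is within a factor polynomial in $k$ of the maximum likelihood covariance, uniformly over target distributions and embeddings. Finally, the worst-case factor is $O(k)$ for one-hot embeddings, and no embedding achieves less than $k-1$.

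## 1 Introduction

Continuous diffusions for tables and text are often trained with the cross-entropy (CE) loss. A statistical justification was given by Bhatt, Gupta, Montanari and Tandon [BGMT26]. They consider one categorical variable with law $q$, and a logistic denoiser fitted locally in time from $n$ samples. Their main theorem states that the law $\hat q_n$ generated by the probability flow satisfies $\sqrt n(\hat q_n-q)\Rightarrow\mathsf N(0,V)$, and that CE minimizes $V$ among Fisher-consistent losses. It leaves three questions open:

- $(i)$ The theorem is conditional. It assumes that the integral defining $V$ converges, and that the ends of the time interval are negligible at scale $n^{-1/2}$. The latter is not verified for any loss. It is a real difficulty, because at low noise the training data are linearly separable.
- $(ii)$ Optimality among losses does not say how far $V$ is from the maximum likelihood covariance $V^{\rm ML}=\operatorname{diag}(q)-qq^{\sf T}$. The authors ask whether $V\preceq c(k)V^{\rm ML}$ can be achieved for all $q$, and prove this for $k=2$.
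- $(iii)$ If $c(k)$ exists, its growth matters, since categorical columns can take hundreds of values.

This paper answers the three questions, using the estimator and the sampler of [BGMT26].

**A limit theorem on the whole time interval.** We prove the central limit theorem for CE, with the learned denoiser used up to the terminal time (Theorem 1$(a)$). The only hypotheses are explicit conditions on the schedule, the kernel, the time-sampling density and the parameter domain.

**Bounded inefficiency for every $k$.** A suitable time-sampling density gives $V\preceq Ck^8\,V^{\rm ML}$ with an absolute constant $C$ (Theorem 1$(b)$). The bound does not deteriorate when classes become rare or embeddings become nearly degenerate. The proof for $k=2$ in [BGMT26] uses the fact that the boundary between the two basins of attraction is a quantile. Our proof needs no description of the boundaries.

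**The sharp order.** For one-hot embeddings the worst-case inefficiency is of order exactly $k$, and no embedding does better (Theorem 2). Up to constant factors and an additive polylogarithmic term, the inefficiency at a given $q$ is the number of distinct signal-to-noise windows in which its classes emerge.

### 1.1 Further related work

When the denoisers at all noise levels are tied to one parameter, score matching is asymptotically efficient [CKMM25]. The inefficiency studied here is the cost of untying them.

Samplers commit to a class in a narrow range of noise levels [BBDM24, LC24]. These levels matter for learning mixture weights: [DMWC26] studies the sensitivity of the score matching loss, and [KUBG26] studies training dynamics on the population loss. Concentrating training on informative noise levels is also established practice [D+22]. None of these works compares the sampling covariance of an untied denoiser with $V^{\rm ML}$.

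Basins of attraction for atomic targets are studied in [WWMW25, PHHD26, Boz26]. Already for three atoms they need not form a power diagram [Boz26]. Our Lemma D.1 adapts to unequal weights an invariance argument used in [Boz26]. We also use that the reversed flow is a contraction, a standard property of heat-flow transport maps [KM10, MS22]. The linear response and the covariance formula are from [BGMT26].

## 2 Asymptotic theory

### 2.1 A central limit theorem with bounded inefficiency

The classes $\sigma\in\{0,\dots,k-1\}$ have probabilities $q_\sigma>0$ and distinct unit embeddings $x_\sigma\in\mathbb R^d$. We observe i.i.d. triples $(t_i,\sigma_i,Y_i)$, $i\le n$, with
$$Y_i=a(t_i)x_{\sigma_i}+\tau(t_i)G_i ,$$
where $t_i\sim\lambda$, $\sigma_i\sim q$ and $G_i\sim\mathsf N(0,I_d)$ are independent. We call the density $\lambda$ *admissible* if it is Lipschitz and strictly positive on $[0,T]$.

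For $\theta=(\theta_1,\dots,\theta_{k-1})\in\mathbb R^{(d+1)\times(k-1)}$, put $\theta_0=0$, $\bar y=(1,y)$, and
$$\pi^\theta_\sigma(y)=\frac{e^{\langle\theta_\sigma,\bar y\rangle}}{\sum_\alpha e^{\langle\theta_\alpha,\bar y\rangle}},\qquad m^\theta(y)=\sum_\sigma\pi_\sigma^\theta(y)x_\sigma .$$
The true posterior at time $t$ has parameters $\theta_\sigma^*(t)=\big(\log(q_\sigma/q_0),\,a(t)(x_\sigma-x_0)/\tau(t)^2\big)$. Let $\hat\theta(t)$ be any measurable choice of minimizer of
$$\hat R_t(\theta)=-\frac1n\sum_{i=1}^n\omega_b(t_i-t)\log\pi^\theta_{\sigma_i}(Y_i)\qquad\text{over }\|\theta\|\le B(t),$$
where $\omega_b(s)=\omega(s/b)/b$. The sampler is the probability flow
$$\dot Z_t=\Big(\dot a-\frac{a\dot\tau}{\tau}\Big)m^{\hat\theta(t)}(Z_t)+\frac{\dot\tau}{\tau}Z_t,\qquad Z_0\sim\mathsf N(0,\tau(0)^2I_d).\tag{2.1}$$
We write $\hat q_n(\sigma)$ for the probability, given the data, that $Z_t\to x_\sigma$ as $t\uparrow T$.

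**Assumption 1 (Schedule).** The functions $a,\tau$ are $C^2$ on $[0,T]$, with $a(0)=\tau(T)=0$, $a(T)=1$ and $\tau>0$ on $[0,T)$. The signal-to-noise ratio $\rho=a/\tau$ has $\dot\rho>0$ on $(0,T)$.

**Assumption 2 (Kernel and undersmoothing).** The kernel $\omega$ is a symmetric, Hölder continuous probability density supported on $[-1,1]$, with $\omega(0)>0$. For some $\gamma>0$, we have $n^{-1/2+\gamma}\le b\le n^{-1/4-\gamma}$.

**Assumption 3 (Domain).** The radius $B$ is continuous on $[0,T)$, and $\|\theta^*(t)\|+1\le B(t)\le B_0(1+\rho(t))^{B_0}$ for some constant $B_0$.

A large multiple of $\tau(t)^{-2}$ is a valid radius. Some restriction is needed: near $T$ the data are separable, so no unconstrained minimizer exists (see Appendix B.4).

**Theorem 1.** *Let Assumptions 1–3 hold, and let $V(\lambda)$ be the CE covariance of [BGMT26], recalled in Eq. (A.2).*

*$(a)$ For every admissible $\lambda$, the matrix $V(\lambda)$ is finite and*
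$$\sqrt n(\hat q_n-q)\Rightarrow\mathsf N_k(0,V(\lambda)).$$

*$(b)$ There is an absolute constant $C$ such that, for all $k,d$, all embeddings and all $q$, some admissible $\lambda$ satisfies*
$$V(\lambda)\preceq Ck^6\min(d,k)^2\,V^{\rm ML}.$$

The proofs are in Appendices B and C. We describe the ideas here.

For $(a)$, the obstacle is that different pairs of classes separate at different rates. Some parameters are still relevant at scale $n^{-1/2}$ when others can no longer be estimated at all. We therefore linearize the fitted denoiser rather than $\hat\theta$. The tool is a stability estimate that does not depend on the smallest eigenvalue of the Hessian (Lemma B.1).

For $(b)$, estimation errors act on the generated law mostly where the posterior changes quickly. In those regions the flow expands volume, so the density decreases along each trajectory. A trajectory crosses each density level only once, which limits the total effect of the errors on it. The only other input is that the basin of class $\sigma$ has mass $q_\sigma$.

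### 2.2 Dependence on the number of classes

For a given embedding, define the relative inefficiency
$$\mathcal I(q)=\inf\big\{c:\ V(\lambda)\preceq c\,V^{\rm ML}\text{ for some admissible }\lambda\big\}.$$
For one-hot embeddings $x_\sigma=e_\sigma\in\mathbb R^k$, order the classes so that $q_0\ge\dots\ge q_{k-1}$. With $\xi\sim\mathsf N(0,I_k)$ and $\alpha\ge1$, let
$$J_\alpha(r)=\mathbb E\log\sum_{\beta\ne\alpha}\frac{q_\beta}{q_\alpha}e^{r\xi_\beta}-r^2 .\tag{2.2}$$
This is the mean posterior log-odds against $\alpha$ at signal-to-noise ratio $r$, when the true class is $\alpha$. It has a unique zero $r_\alpha\ge0$, and $r_\alpha^2$ lies between $\log\frac{1-q_\alpha}{q_\alpha}$ and twice that value (Lemma D.2). Let $N(q)\le k-1$ be the number of distinct integers among $\lfloor r_1\rfloor,\dots,\lfloor r_{k-1}\rfloor$.

**Theorem 2 (Sharp relative inefficiency).** *Let Assumption 1 hold.*

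*$(a)$ For every embedding, $\sup_q\mathcal I(q)\ge k-1$. Moreover, no single $\lambda$ gives $V(\lambda)\preceq c\,V^{\rm ML}$ for all $q$ with a finite $c$.*

*$(b)$ For one-hot embeddings there are absolute constants $c,C>0$ such that, for all $k\ge2$ and all $q$,*
$$cN(q)-C\sqrt{\log k}\ \le\ \mathcal I(q)\ \le\ CN(q)+C(\log k)^{10}.$$
*In particular, $\sup_q\mathcal I(q)=\Theta(k)$.*

The proof is in Appendix D. Each class must be learned from samples whose noise level falls in its own window, so disjoint windows compete for the same $n$ samples. The upper bound shows that this is essentially the only loss, and Eq. (D.9) gives a density that attains it.

The lower bounds are proved for arbitrary densities $\lambda$. By [BGMT26, Appendix H], $V(\lambda)\preceq V^\ell(\lambda)$ for every loss $\ell$ that satisfies the regularity conditions there and is locally Fisher consistent in the logistic model. The lower bounds therefore hold for all those losses.

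## 3 Discussion and limitations

With a suitable distribution of noise levels, a continuous diffusion trained with CE estimates a categorical law at the parametric rate. Its loss of efficiency stays bounded however rare the classes are. For the best embeddings, the worst-case loss is linear in $k$.

Our limit theorem concerns CE only. It requires $\lambda$ to be bounded below, and keeps the bandwidth a polynomial factor inside the range allowed in [BGMT26]. The asymptotics hold for fixed $k,d,q$: the covariance bounds are uniform in $q$, but the speed of convergence is not. For the worst embedding, the order of the inefficiency lies between $k$ and $k^8$, and we have not determined it.

## References

- [BBDM24] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. *Dynamical regimes of diffusion models.* arXiv:2402.18491.
- [BGMT26] A. Bhatt, M. Gupta, A. Montanari, P. Tandon. *DiffLTM: Continuous diffusions large tabular models for conditional generation.* arXiv:2610.30472.
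- [Boz26] F. Bozorgnia. *Speciation in score-based diffusion as a partition problem.* arXiv:2611.39479.
- [CKMM25] S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. *DDPM score matching and distribution learning.* arXiv:2504.05161.
- [D+22] S. Dieleman et al. *Continuous diffusion for categorical data.* arXiv:2211.15089.
- [DMWC26] A. Dennehy, R. Muthukumar, R. Willett, N. Chandramoorthy. *Diffusion models recover accurate mixture weights despite score function insensitivity.* arXiv:2607.15485.
- [KM10] Y.-H. Kim, E. Milman. *A generalization of Caffarelli's contraction theorem via (reverse) heat flow.* arXiv:1002.0373.
- [KUBG26] J. Klinger, R. Urfin, G. Biroli, M. Gabrié. *Weighting schedules govern what and when score-based generative models learn from multimodal data.* arXiv:2609.35322.
- [LC24] M. Li, S. Chen. *Critical windows: non-asymptotic theory for feature emergence in diffusion models.* arXiv:2403.01633.
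- [MS22] D. Mikulincer, Y. Shenfeld. *On the Lipschitz properties of transportation along heat flows.* arXiv:2201.01382.
- [PHHD26] E. Pierret, J. Hertrich, S. Hurault, J. Delon. *Tessellations of semi-discrete flow matching.* arXiv:2605.07513.
- [vdV98] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
- [WWMW25] Z. Wan, Q. Wang, G. Mishne, Y. Wang. *Elucidating flow matching ODE dynamics with respect to data geometries and denoisers.* arXiv:2412.18730.

## Appendix A. Setting and preliminary estimates

### A.1 Signal-to-noise coordinates

Put $r=\rho(t)$ and $u=z/\tau(t)$. Assumption 1 gives
$$1/\tau\le C(1+\rho),\qquad \dot\rho\le C(1+\rho)^2,\qquad T-t\ge c\,\tau(t).$$
Let $\phi$ denote the standard Gaussian density in any dimension, and $\Phi$ the scalar distribution function. Suppressing $r$, define
$$p_\sigma(u)=q_\sigma\phi(u-rx_\sigma),\quad p=\sum_\sigma p_\sigma,\quad\pi_\sigma=\frac{p_\sigma}p,\quad m=\sum_\sigma\pi_\sigma x_\sigma,\quad\Gamma=\operatorname{Cov}_\pi(x).$$
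Then $\operatorname{tr}\Gamma\le1$, $\nabla\log p=rm-u$, $\nabla\log\pi_\sigma=r(x_\sigma-m)$ and $\nabla m=r\Gamma$.

With the exact denoiser, Eq. (2.1) becomes $du/dr=m$. Its flow $\Psi_{r\to s}$ transports $p$, because $\partial_rp+\nabla\cdot(pm)=0$. Along a trajectory $u_r$,
$$\frac{d}{dr}\log p(u_r)=-r\operatorname{tr}\Gamma\le0.\tag{A.1}$$

Let $A_\sigma=A_\sigma(r)$ be the set of $u$ with $\Psi_{r\to s}(u)/s\to x_\sigma$ as $s\to\infty$. We use the lemma on terminal basins in [BGMT26, Appendix H], which is based on [WWMW25]. It states that *the sets $A_\sigma(r)$ are Borel, partition $\mathbb R^d$ up to a null set, are transported by the flow, and satisfy $\int_{A_\sigma}p=q_\sigma$.*

A perturbation of the parameters is a tuple $\delta=(\delta_\sigma)$ of affine functions of $u$, added to the logits. Only the differences $\delta_{\alpha\beta}=\delta_\alpha-\delta_\beta$ matter. With $w_{\alpha\beta}=p\pi_\alpha\pi_\beta\le\min(p_\alpha,p_\beta)$, the first variation $F_\delta$ of the denoiser is given by
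$$pF_\delta=\sum_\alpha p_\alpha(x_\alpha-m)\delta_\alpha=\sum_{\alpha<\beta}w_{\alpha\beta}(x_\alpha-x_\beta)\delta_{\alpha\beta}.$$
The linear response and the Fisher information are
$$L_\sigma[\delta]=-\int_{A_\sigma}\nabla\cdot(pF_\delta),\qquad H[\delta]=\int p\operatorname{Var}_\pi(\delta)=\sum_{\alpha<\beta}\int w_{\alpha\beta}\delta_{\alpha\beta}^2 .$$
For $v\in\mathbb R^k$, set $L_v=\sum_\sigma v_\sigma L_\sigma$ and $\|v\|_q^2=\sum_\sigma q_\sigma v_\sigma^2$. Let
$$\mathcal C_v(r)=\sup\{L_v[\delta]^2:\ H[\delta]\le1\},$$
and write $\mathcal C_\sigma$ when $v$ is the indicator of $\sigma$. The CE covariance of [BGMT26] is
$$v^{\sf T}V(\lambda)v=\int_0^T\frac{\dot\rho(t)^2\,\mathcal C_v(\rho(t))}{\lambda(t)}\,dt=\int_0^\infty\frac{\mathcal C_v(r)}{\bar\lambda(r)}\,dr,\tag{A.2}$$
where $\bar\lambda$ is the density of $\rho(t_i)$.

### A.2 Estimates for all embeddings

**Lemma A.1.** *Let $D_0=\min_{\alpha\ne\beta}|x_\alpha-x_\beta|$ and $K_\alpha(r)=\int_{A_\alpha}p_\alpha$.*

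*$(a)$ $\mathcal C_v(r)\le8k(1+r^2)e^{-r^2D_0^2/8}\|v\|_\infty^2$. In particular, $\dot\rho^2\,\mathcal C_v(\rho)$ is bounded on $[0,T)$.*

*$(b)$ $\mathcal C_v(r)\le10(1+r^2)\|v\|_q^2$.*

*$(c)$ $K_\alpha'(r)^2\le q_\alpha\mathcal C_\alpha(r)$, and $q_\alpha-K_\alpha(r)\le Ce^{-cr^2}$ with $c,C$ depending only on $k,D_0$.*

*Proof.* Let $w=w_{\alpha\beta}$ and $W=\int w$. We have $-\nabla^2\log w=I+r^2\Gamma$. Hence $w$ is log-concave, and $\int w(\partial_{\sf n}\log w)^2\le(1+r^2)W$ for every unit vector $\sf n$. For affine $g$, integration by parts and Cauchy–Schwarz give
$$W|\partial_{\sf n}g|\le\int|g\,\partial_{\sf n}w|\le\Big((1+r^2)W\int wg^2\Big)^{1/2}.\tag{A.3}$$

$(a)$ By (A.3), $\int|\nabla\cdot(pF_\delta)|\le4\big((1+r^2)H[\delta]\sum_{\alpha<\beta}\int w_{\alpha\beta}\big)^{1/2}$. Now use
$$\int w_{\alpha\beta}\le\int\sqrt{p_\alpha p_\beta}\le\sqrt{q_\alpha q_\beta}\,e^{-r^2D_0^2/8}.$$

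$(b)$ Let $F=F_\delta$ and $\mathcal D=\nabla\cdot(pF)/p$. Two integrations by parts give the Bochner-type identity
$$\int p\,\mathcal D^2=\int p\big\{\operatorname{tr}(\nabla F\,\nabla F)-F^{\sf T}(\nabla^2\log p)F\big\}\le\int p\big(\|\nabla F\|_{\rm F}^2+|F|^2\big).$$
Here $|F|^2\le\operatorname{Var}_\pi\delta$, and
$$\nabla F=\operatorname{Cov}_\pi(x,\nabla\delta)+r\,\mathbb E_\pi\big[(x-m)(x-m)^{\sf T}(\delta-\mathbb E_\pi\delta)\big].$$
The squared Frobenius norms of the two terms are at most $\sum_{\alpha<\beta}\pi_\alpha\pi_\beta|\nabla\delta_{\alpha\beta}|^2$ and $4r^2\operatorname{Var}_\pi\delta$. With (A.3), this gives $\int p\,\mathcal D^2\le10(1+r^2)H[\delta]$. Finally, $L_v[\delta]^2\le\|v\|_q^2\int p\,\mathcal D^2$.

$(c)$ Along the flow,
$$p\,\frac{d\pi_\alpha}{dr}=\partial_rp_\alpha+\nabla\cdot(p_\alpha m)=-\nabla\cdot\big(p_\alpha(x_\alpha-m)\big).$$
Since $K_\alpha(r)=\mathbb E[\mathbf 1\{u_0\in A_\alpha(0)\}\pi_\alpha(u_r)]$, we get $K_\alpha'=L_\alpha[\delta]$ for $\delta_\sigma=\mathbf 1_{\sigma=\alpha}$. This $\delta$ has $H[\delta]\le q_\alpha$. On the basin $\pi_\alpha(u_r)\to1$, so $K_\alpha(\infty)=q_\alpha$. Integrate $K'_\alpha$ from $r$ to $\infty$ and use $(a)$. ∎

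Now fix a pair with $q_\alpha\le q_\beta$, and let $r>0$. Set
$$D=|x_\beta-x_\alpha|,\quad{\sf n}=\frac{x_\beta-x_\alpha}D,\quad\Delta=rD,\quad\Delta_*=\sqrt{2\log(q_\beta/q_\alpha)},\quad z=\frac{\Delta^2-\Delta_*^2}{2\Delta}.$$
Write $u=rx_\alpha+s{\sf n}+\eta$ with $\eta\perp\sf n$, so that $p_\beta/p_\alpha=e^{\Delta(s-z)}$. With $z_+=\max(z,0)$, define
$$\kappa=1+z_+,\qquad\Omega=q_\alpha e^{-z_+^2/2}/\kappa,\qquad y=\kappa(s-z_+).\tag{A.4}$$

**Lemma A.2 (Two-class overlap).** *For an absolute constant $C$, we have $\min(p_\alpha,p_\beta)\le C\kappa\Omega e^{-|y|}\phi(\eta)$. If $H[\delta]\le1$ and $\delta_{\alpha\beta}=g_0+g_1y+\langle g_2,\eta\rangle$ with $g_2\perp\sf n$, then*
$$|g_0|+|g_1|+|g_2|\le C\Omega^{-1/2}.$$

*Proof.* Put $h=s-z_+$. Since $z\le\Delta/2$,
$$e^{-s^2/2}\min(1,e^{\Delta(s-z)})\le e^{-z_+^2/2-z_+|h|-h^2/2}\le e^{1/2-z_+^2/2-\kappa|h|}.$$
This is the first claim. For $y\in[0,1]$ we have $\min(p_\alpha,p_\beta)=p_\alpha\ge c\kappa\Omega\phi(\eta)$. Also $\operatorname{Var}_\pi\delta\ge\frac12\min(\pi_\alpha,\pi_\beta)\delta_{\alpha\beta}^2$. Hence
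$$1\ge H[\delta]\ge c\,\Omega\Big(\int_0^1(g_0+g_1y)^2dy+|g_2|^2\Big).\qquad∎$$

**Lemma A.3 (Choice of density).** *Suppose $\Lambda\ge0$ is integrable and $\int_0^\infty\mathcal C_v/\Lambda\le M\|v\|_q^2$ for all $v$, with $0/0=0$. Then some admissible $\lambda$ has $V(\lambda)\preceq3M\big(\int\Lambda\big)V^{\rm ML}$.*

*Proof.* Since $\sum_\sigma L_\sigma=0$, adding a constant to $v$ does not change $\mathcal C_v$. We may therefore replace $\|v\|_q^2$ by $v^{\sf T}V^{\rm ML}v$ in the hypothesis.

Choose $\lambda_0$ with $\bar\lambda_0\propto\Lambda$, and Lipschitz densities $\lambda_j\to\lambda_0$ almost everywhere. The densities $(\lambda_j+1/T)/2$ are admissible. By Lemma A.1$(a)$ and dominated convergence, their covariances converge to a matrix bounded by $2M(\int\Lambda)V^{\rm ML}$. All these matrices vanish on constants, and $V^{\rm ML}$ is positive definite modulo constants. So a large $j$ works. ∎

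## Appendix B. Proof of Theorem 1$(a)$: the central limit theorem

In this appendix constants may depend on everything except $n$, and $\tilde O$ hides powers of $\log n$. Set
$$R=\log n,\qquad t_n=\rho^{-1}(R),\qquad\varepsilon=n^{-1/2-\gamma/2},\qquad\varepsilon_t=\varepsilon+b\,\mathbf 1_{t<b}.$$
By Assumption 2, both $b^2$ and $1/(nb)$ are at most $n^{-\gamma/2}\varepsilon$. For $t\le t_n$, the quantities $1/\tau(t)$, $1/(T-t)$ and $B(t)$ are $\tilde O(1)$. Random estimates hold with probability tending to one, uniformly in $t$.

### B.1 A stability lemma

The next lemma is a matrix version of the fact that no edge of an electrical network carries more than the total injected current. The weights $a_{\alpha\beta}$ may have very different sizes.

**Lemma B.1.** *Let $\vartheta_0,\dots,\vartheta_{k-1}$ be vectors. Let $\mathsf A_{\alpha\beta}=\mathsf A_{\beta\alpha}$ be symmetric matrices with $0\prec a_{\alpha\beta}I\preceq\mathsf A_{\alpha\beta}\preceq Ma_{\alpha\beta}I$. Put $\mu_\alpha=\sum_{\beta\ne\alpha}\mathsf A_{\alpha\beta}(\vartheta_\alpha-\vartheta_\beta)$ and $\bar\mu=\max_\alpha|\mu_\alpha|$. Then, for all pairs,*
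$$a_{\alpha\beta}|\vartheta_\alpha-\vartheta_\beta|\le(2Mk^2)^k\,\bar\mu .$$

*Proof.* We induct on $k$. We may assume that the diameter $\ell$ of the points is positive. Since $\sum_\alpha\mu_\alpha=0$,
$$\sum_{\alpha<\beta}a_{\alpha\beta}|\vartheta_\alpha-\vartheta_\beta|^2\le\sum_\alpha\langle\mu_\alpha,\vartheta_\alpha-\vartheta_0\rangle\le k\ell\bar\mu .$$
The projections of the points on a diameter have a gap of length at least $\ell/k$, which splits the indices into two groups. By the display, the sum of $a_{\alpha\beta}|\vartheta_\alpha-\vartheta_\beta|$ over the pairs that cross the gap is at most $k^2\bar\mu$. Deleting these pairs changes each $\mu_\alpha$ by at most $Mk^2\bar\mu$. Apply the induction hypothesis in each group. ∎

### B.2 Linearizing the denoiser

Let $\mathbb E_t$ be expectation over $(\sigma,Y)$ at time $t$. Define
$$\hat{\mathbb E}_tf=\frac1n\sum_i\omega_b(t_i-t)f(\sigma_i,Y_i),$$
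and let $\bar{\mathbb E}_tf$ be its mean. Then $\lambda_b(t)=\bar{\mathbb E}_t1$ lies between two positive constants, and tends to $\lambda(t)$ on $(0,T)$.

Let $\psi_t$ be the gradient of the loss at $\theta^*(t)$. Let $H_t=\mathbb E_t\psi_t\psi_t^{\sf T}$, which is also the population Hessian. We compare $\hat\theta$ with a regularized version of the classical linear approximation [vdV98, Ch. 5]:
$$S_t=(\hat{\mathbb E}_t-\bar{\mathbb E}_t)\psi_t,\qquad\delta_t=-\lambda_b(t)^{-1}(H_t+\varepsilon I)^{-1}S_t,\qquad\tilde\theta=\theta^*+\delta_t .$$
We identify $\delta_t$ with the affine functions $u\mapsto\langle\delta_{t,\sigma},(1,\tau(t)u)\rangle$.

For a pair $e=\{\alpha,\beta\}$, write $\theta_e=\theta_\alpha-\theta_\beta$ and
$$W_e(\theta)=\mathbb E_t[\pi^\theta_\alpha\pi^\theta_\beta]+\varepsilon,\qquad\mathsf G_e(\theta)=\mathbb E_t[\pi^\theta_\alpha\pi^\theta_\beta\bar Y\bar Y^{\sf T}].$$
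Define $\hat{\mathsf G}_e$ in the same way, using $\hat{\mathbb E}_t$. The Hessian of $\hat R_t$ at $\theta$ is the quadratic form $\vartheta\mapsto\sum_e\vartheta_e^{\sf T}\hat{\mathsf G}_e(\theta)\vartheta_e$.

**Proposition B.2.** *Let $\hat m(u)=m^{\hat\theta(t)}(\tau(t)u)$ and $\mathcal E=\hat m-m-F_{\delta_t}$. For $t\le t_n$,*
$$W_e(\theta^*)|\delta_{t,e}|^2=\tilde O(1/(nb)),\tag{B.1}$$
$$\int p\,(1+|u|)^3\big(|\mathcal E|+\|\nabla\mathcal E\|\big)=\tilde O(\varepsilon_t).\tag{B.2}$$

*Proof.* The event $|Y|>\log n$ has probability at most $e^{-c\log^2n}$, so we may truncate it at a cost smaller than any power of $n$. On its complement, the densities of $(\sigma,Y)$ at times $s$ and $t$ have ratio $1+\tilde O(b)$ whenever $|s-t|\le b$. In particular,
$$\bar{\mathbb E}_t\psi_t\psi_t^{\sf T}\preceq(1+o(1))\,\lambda_b\,(H_t+\varepsilon I).\tag{B.3}$$

*Step 1: each pair is well conditioned.* Let $\|\theta\|\le B(t)$. We claim that the eigenvalues of $\mathsf G_e+\varepsilon I$ are within a factor $\tilde O(1)$ of $W_e$.

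The upper bound follows by truncation. The lower bound is trivial if $W_e\le2\varepsilon$. Otherwise, let $\mu$ be the density of $Y$ multiplied by $\pi^\theta_\alpha\pi^\theta_\beta$. It has mass at least $W_e/2$, and $|\nabla\log\mu|=\tilde O(1+|y|)$. For affine $g$, integration by parts as in (A.3) gives
$$W_e|\nabla g|^2=\tilde O\Big(\int g^2\mu\Big).$$
Integrating $g(0)=g(y)-\langle\nabla g,y\rangle$ against $\mu$ gives the same bound for $W_e\,g(0)^2$. This proves the claim.

*Step 2: concentration.* The truncated summands of $\hat{\mathsf G}_e$ are $\tilde O(1/b)$ and have variance $\tilde O(W_e/b)$. All quantities are Hölder in $(t,\theta)$, with constants polynomial in $n$. Bernstein's inequality on a net of polynomial size, combined with the density ratio above, gives uniformly in $t$ and $\theta$
$$\|\hat{\mathsf G}_e-\lambda_b\mathsf G_e\|=\tilde O\big(\sqrt{W_e/(nb)}+bW_e\big)\le n^{-c}W_e.\tag{B.4}$$
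Hence Step 1 also holds for $\hat{\mathsf G}_e$.

The same argument, using (B.3) for the variance, gives
$$\|(H_t+\varepsilon I)^{-1/2}S_t\|=\tilde O\big((nb)^{-1/2}+\varepsilon^{-1/2}(nb)^{-1}\big)=\tilde O\big((nb)^{-1/2}\big).$$
Thus $\langle\delta_t,(H_t+\varepsilon I)\delta_t\rangle=\tilde O(1/(nb))$. This implies $\|\delta_t\|\le n^{-c}$ and, with Step 1, Eq. (B.1).

*Step 3: the gradient is small at $\tilde\theta$.* By the definition of $\delta_t$,
$$\nabla\hat R_t(\tilde\theta)=\bar{\mathbb E}_t\psi_t-\lambda_b\varepsilon\delta_t+\big(\nabla^2\hat R_t(\theta^*)-\lambda_bH_t\big)\delta_t+\text{(Taylor remainder)}.$$

The map $s\mapsto\mathbb E_s\psi_t$ vanishes at $s=t$, and its first two derivatives are $\tilde O(1)$. Since $\omega$ is symmetric and $\lambda$ is Lipschitz, the first term is $\tilde O(b^2+b\mathbf 1_{t<b})$. The second term is $O(\varepsilon)$. By (B.1) and (B.4), the third is $\tilde O(1/(nb)+\sqrt{b/n})=\tilde O(\varepsilon)$.

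For the remainder, let $\pi^s=\pi^{\theta^*+s\delta_t}$. Then $\sum_\alpha|\partial_s^2\pi^s_\alpha|\le2\operatorname{Var}_{\pi^s}(\delta_t)$, and $\pi^s_\alpha\le2\pi^0_\alpha$ on $|y|\le\log n$. So the remainder is
$$\tilde O\Big(\sum_eW_e(\theta^*)|\delta_{t,e}|^2\Big)=\tilde O(\varepsilon).$$
Altogether $\|\nabla\hat R_t(\tilde\theta)\|=\tilde O(\varepsilon_t)$.

*Step 4: the gradient is small at $\hat\theta$.* We have $\nabla\hat R_t(\hat\theta)=-\zeta\hat\theta$ with $\zeta\ge0$, and $\zeta=0$ unless $\|\hat\theta\|=B$. Since $\|\tilde\theta\|\le B-1/2$, convexity of $\hat R_t$ gives
$$\zeta B/2\le\zeta\langle\hat\theta,\hat\theta-\tilde\theta\rangle\le2B\|\nabla\hat R_t(\tilde\theta)\|.$$
Hence $\|\nabla\hat R_t(\hat\theta)\|=\tilde O(\varepsilon_t)$.

*Step 5: comparison of the denoisers.* Let $\vartheta=\hat\theta-\tilde\theta$ and $\theta^s=\tilde\theta+s\vartheta$. Apply Lemma B.1 with
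$$\mathsf A_e=\int_0^1\hat{\mathsf G}_e(\theta^s)\,ds+\varepsilon I .$$
By Step 2 we can take $M=\tilde O(1)$. For $\alpha\ge1$, the vector $\mu_\alpha$ is block $\alpha$ of $\nabla\hat R_t(\hat\theta)-\nabla\hat R_t(\tilde\theta)$, plus $\tilde O(\varepsilon)$. Also $\mu_0=-\sum_{\alpha\ge1}\mu_\alpha$. Therefore
$$|\vartheta_e|\int_0^1W_e(\theta^s)\,ds=\tilde O(\varepsilon_t).\tag{B.5}$$

Now $\mathcal E$ is the sum of
$$m^{\hat\theta}-m^{\tilde\theta}=\int_0^1\sum_e\pi^{\theta^s}_\alpha\pi^{\theta^s}_\beta(x_\alpha-x_\beta)\langle\vartheta_e,\bar y\rangle\,ds$$
and
$$m^{\tilde\theta}-m-F_{\delta_t}=\int_0^1(1-s)\,\mathbb E_{\pi^s}\big[(x-\mathbb E_{\pi^s}x)(\delta_t-\mathbb E_{\pi^s}\delta_t)^2\big]ds .$$
All these softmax probabilities have logarithmic gradients of size $\tilde O(1)$. So, on $|y|\le\log n$, the two expressions and their gradients are bounded respectively by
$$\tilde O(1)\sum_e|\vartheta_e|\int_0^1\pi^{\theta^s}_\alpha\pi^{\theta^s}_\beta\,ds\qquad\text{and}\qquad\tilde O(1)\sum_e\pi_\alpha\pi_\beta|\delta_{t,e}|^2 .$$
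Integrating, and using (B.5) and (B.1), proves (B.2). ∎

### B.3 Linearizing the flow

Let $\hat p$ be the density transported by the learned flow $du/dr=\hat m$. Write $F=F_{\delta_t}$ and $\mathcal D_r=\nabla\cdot(pF)/p$, where $t=\rho^{-1}(r)$. The pairwise formula for $pF$ gives
$$|F|+|\mathcal D_r|+|\nabla\mathcal D_r|\le\tilde O(1)(1+|u|)^2\sum_e\pi_\alpha\pi_\beta|\delta_{t,e}| .$$
By (B.1), these three functions have $L^2(p)$ norm $\tilde O((nb)^{-1/2})$. Define
$$h_r(u)=-\int_0^r\mathcal D_s(\Psi_{r\to s}u)\,ds .$$
For $s\le r\le R$, the map $\Psi_{r\to s}$ transports $p$ and moves points by at most $R$. It is $1$-Lipschitz, because $\nabla m\succeq0$. Hence $h$ and $\nabla h$ have $L^2(p)$ norm $\tilde O((nb)^{-1/2})$, and both are bounded pointwise by $\tilde O(1)(1+|u|)^2$.

The signed density $\check p=p(1+h)$ equals $\hat p$ at $r=0$, and it solves
$$\partial_r\check p+\nabla\cdot(\check p\,\hat m)=p\big(h\mathcal D+\langle\nabla h,F\rangle\big)+\nabla\cdot\big(p(1+h)\mathcal E\big).$$
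The right side has $L^1$ norm $\tilde O(\varepsilon_t)$, by Cauchy–Schwarz and (B.2). On $[0,R]$ the field $\hat m$ is bounded, and Lipschitz in $u$, so transport along it preserves $L^1$ norms. Duhamel's formula and $\rho(b)=O(b)$ give, at $r=R$,
$$\|\hat p-\check p\|_{L^1}=\tilde O(\varepsilon+b^2)=o(n^{-1/2}).\tag{B.6}$$
Since the true flow transports the basins,
$$\int_{A_\sigma(R)}\check p=q_\sigma+\int_0^{t_n}\dot\rho(t)L_\sigma[\delta_t]\,dt.\tag{B.7}$$

### B.4 The terminal phase

**Lemma B.3.** *For a small constant $c_0$, with probability tending to one, every learned trajectory with $|u_R/R-x_\sigma|\le c_0$ satisfies $u_r/r\to x_\sigma$.*

*Proof.* With probability tending to one, the following two facts hold.

- All samples with $t_i\ge t_n-b$ have $|Y_i-x_{\sigma_i}|=o(1)$. Indeed $t_n\to T$, $\tau(t_i)=O(1/\log n)$ and $\max_i|G_i|=O(\sqrt{\log n})$.
- For each $t\ge t_n$ and each class, some sample of that class has $\omega_b(t_i-t)\ge1$. Indeed $\lambda$ is bounded below, so every subinterval of length $cb$ contains samples of all classes.

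Let $\theta^\circ$ have unit norm, zero intercepts, and slopes positively proportional to $x_\sigma-x_0$. Near $x_\sigma$, its logit $\sigma$ exceeds all the others by some $c_1>0$. So the data are separable for $t\ge t_n$, and with $B=B(t)$,
$$\hat R_t(\hat\theta)\le\hat R_t(B\theta^\circ)\le Cb^{-1}e^{-c_1B}.$$
A sample of weight at least $1$ therefore has loss at most $Cnb^{-1}e^{-c_1B}$. Since $B\ge\|\theta^*\|\ge cr^2\ge c\log^2n$, its correct logit under $\hat\theta$ leads by at least $c_1B/2$.

Logit differences are $2B$-Lipschitz. Hence the lead is at least $c_1B/4$ on $\{|y-x_\sigma|\le3c_0\}$, provided $c_0\le c_1/32$.

Along a trajectory $y=a(t)u_r/r$, with $a(t)=1+o(1)$. So, as long as $|u_r/r-x_\sigma|\le2c_0$, we have $|\hat m-x_\sigma|\le Ce^{-cr^2}$. This gives $|u_r-rx_\sigma|\le c_0R+1<2c_0r$. The condition therefore holds for all $r\ge R$, and $u_r/r\to x_\sigma$. ∎

### B.5 Putting everything together

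Take $c_0$ small enough that the balls $\mathcal B_\sigma=\{|u/R-x_\sigma|\le c_0\}$ are disjoint. By Gaussian tails and Lemma A.1$(c)$, each set $A_\sigma(R)\triangle\mathcal B_\sigma$ has $p$-mass $O(e^{-cR^2})$. By Cauchy–Schwarz the same holds for its $|\check p|$-mass, with a smaller $c$.

Lemma B.3, (B.6) and (B.7) now give, for every $v\in\mathbb R^k$,
$$\sqrt n\,\langle v,\hat q_n-q\rangle=\frac1{\sqrt n}\sum_{i=1}^n(\zeta_{n,i}-\mathbb E\zeta_{n,i})+o_P(1),$$
where
$$\zeta_{n,i}=-\int_0^{t_n}\omega_b(t_i-t)\frac{\dot\rho(t)}{\lambda_b(t)}L_v\big[(H_t+\varepsilon I)^{-1}\psi_t(\sigma_i,Y_i)\big]dt .$$

The matrix $H_t$ is continuous and positive definite on $[0,T)$. The functional $L_v$ is continuous in $t$, as one sees by writing it as an expectation over true trajectories. Hence, almost surely,
$$\zeta_{n,i}\to\zeta_i:=-\frac{\dot\rho(t_i)}{\lambda(t_i)}L_v\big[H_{t_i}^{-1}\psi_{t_i}(\sigma_i,Y_i)\big].$$
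The limit is centered. Its variance is $v^{\sf T}V(\lambda)v$, which is finite by Lemma A.1$(a)$.

By Jensen's inequality, (B.3) and dominated convergence,
$$\mathbb E\zeta_{n,i}^2\le(1+o(1))\int_0^{t_n}\frac{\dot\rho^2\,\mathcal C_v(\rho)}{\lambda_b}\,dt\longrightarrow\mathbb E\zeta_i^2 .$$
Together with the almost sure convergence, this implies $\zeta_{n,i}\to\zeta_i$ in $L^2$. We may therefore replace $\zeta_{n,i}-\mathbb E\zeta_{n,i}$ by $\zeta_i$. The classical central limit theorem and the Cramér–Wold device finish the proof. ∎

## Appendix C. Proof of Theorem 1$(b)$: arbitrary embeddings

All constants in this appendix are absolute. The main estimate is the following.

**Proposition C.1.** *For every class $\sigma$, we have $\int_0^\infty\sqrt{\mathcal C_\sigma(r)}\,dr\le Ck^2d\sqrt{q_\sigma}$.*

The proof has three steps. We reduce to one pair of classes, prove two bounds on each of a family of time blocks, and interpolate between them.

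### C.1 Reduction to one pair

Fix a pair with $q_\alpha\le q_\beta$, write $w=w_{\alpha\beta}$, and use the notation (A.4). Put
$$\varrho=1+|y|+\frac{|\eta|^2}{2d},\qquad d\nu=D\,w\,\big(\kappa+r|\langle x_\beta-m,{\sf n}\rangle|\big)\,du\,dr .$$
We have $\partial_{\sf n}\log w=-s+r\langle x_\beta-m,{\sf n}\rangle$ and $|s|\le\kappa\varrho$. If $H[\delta]\le1$, Lemma A.2 gives
$$|\delta_{\alpha\beta}|\le C\sqrt d\,\varrho\,\Omega^{-1/2},\qquad|\partial_{\sf n}\delta_{\alpha\beta}|\le C\kappa\,\Omega^{-1/2}.$$
The pair contributes at most $D\int_{A_\sigma}|\partial_{\sf n}(w\delta_{\alpha\beta})|$ to $|L_\sigma[\delta]|$. With $\mathcal A=\{(r,u):u\in A_\sigma(r)\}$, it therefore suffices to prove
$$\int_{\mathcal A}\Omega^{-1/2}\varrho^2\,d\nu\le C\sqrt{d\,q_\sigma}.\tag{C.1}$$

### C.2 Two bounds on each time block

Partition $\{r>0\}$ into blocks of two kinds:

- *early blocks* $\{i\le\Delta_*-\Delta<i+1\}$, for $i\ge0$;
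- *late blocks* $\{z>0,\ e^{-j-1}<\Omega/q_\alpha\le e^{-j}\}$, for $j\ge0$.

On early blocks $\kappa=1$ and $\Omega=q_\alpha$. For $z>0$ we have $dz/d\Delta\ge1/2$ and
$$-\frac{d\log\Omega}{dz}=z+\frac1{1+z}\ge\max(1,\kappa/2).$$
So on every block $I$, both $\kappa$ and $\Omega$ vary by a bounded factor, and $\int_I\kappa D\,dr\le4$. Let $\Omega_I$ be a value of $\Omega$ on $I$, and let $\mathcal A_I=\mathcal A\cap(I\times\mathbb R^d)$.

**Lemma C.2.** *On every block,*
$$\int_{I\times\mathbb R^d}e^{\varrho/4}\,d\nu\le C\,\Omega_I,\tag{C.2}$$
$$\int_{\mathcal A_I}\varrho^{-4}\pi_\alpha^{-1/4}\,d\nu\le Cd\,q_\sigma.\tag{C.3}$$

*Proof.* The density of $\nu$ is at most $D(2\kappa\varrho w+|\partial_{\sf n}w|)$. Since $\int e^{|\eta|^2/(4d)}\phi(\eta)\,d\eta\le2$, Lemma A.2 gives
$$\int\kappa\varrho\, e^{\varrho/4}w\,du\le C\kappa\Omega .$$
For fixed $\eta$, the function $w$ is log-concave in $s$, hence unimodal. Its variation over $\{l\le y\le l+1\}$ is at most twice its maximum there, which is at most $C\kappa\Omega e^{-|l|}\phi(\eta)$. Summing over $l\in\mathbb Z$ gives
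$$\int e^{\varrho/4}|\partial_{\sf n}w|\,du\le C\kappa\Omega .$$
Integration over $I$ proves (C.2).

We turn to (C.3). Since $w\pi_\alpha^{-1/4}\le p$, the term $D\kappa w$ contributes at most $4q_\sigma$. For the other term, note that $\pi_\alpha\pi_\beta D^2$ and $\pi_\beta|x_\beta-m|^2$ are both at most $\operatorname{tr}\Gamma$. Hence
$$D\,\pi_\alpha\pi_\beta|x_\beta-m|\le\sqrt{\pi_\alpha}\,\operatorname{tr}\Gamma .$$
Let $P(r)=\log p(u_r)$ along a true trajectory. By (A.1), this term contributes at most
$$\mathbb E\Big[\mathbf 1\{u_0\in A_\sigma(0)\}\int_I\varrho^{-4}\pi_\alpha^{1/4}\,(-P')\,dr\Big].$$

We bound the inner integral on every trajectory. We have
$$\log p_\alpha=\log\big(\kappa\Omega(2\pi)^{-d/2}\big)-\frac{z_+y}\kappa-\frac{y^2}{2\kappa^2}-\frac{|\eta|^2}2 .$$
So there is a number $c_I$ such that $|\log p_\alpha-c_I|\le Cdl^2$ whenever $l\le\varrho<l+1$, for an integer $l\ge1$. At such times
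$$P\ge c_I-Cdl^2,\qquad\pi_\alpha\le\min\big(1,e^{c_I+Cdl^2-P}\big).$$
Because $P$ is monotone, we can use it as the variable of integration. These times then contribute at most $l^{-4}(2Cdl^2+4)$. The sum over $l$ is $O(d)$, which proves (C.3). ∎

### C.3 Putting everything together

Consider early block $i$. Here $y=s$, and
$$\Delta(s-z)=\Delta s+\tfrac12(\Delta_*^2-\Delta^2)\ge\Delta_*(i/2-|s|).$$
If $i\ge1$ then $\Delta_*\ge1$. Since $\pi_\alpha\le\min(1,e^{-\Delta(s-z)})$, we get $\pi_\alpha\le e^{\varrho-i/2}$ for all $i\ge0$. Thus $\pi_\alpha^{1/4}\le\pi_\alpha^{1/8}\le e^{\varrho/8-i/16}$. Cauchy–Schwarz and Lemma C.2 give
$$\int_{\mathcal A_I}\varrho^2d\nu\le(Cdq_\sigma)^{1/2}\Big(\int_{I\times\mathbb R^d}\varrho^8\pi_\alpha^{1/4}d\nu\Big)^{1/2}\le C\sqrt{dq_\sigma\Omega_I}\;e^{-i/32}.$$

On a late block, (C.2) gives $\int_{\mathcal A_I}\varrho^2d\nu\le C\Omega_I$. Hölder's inequality, with $\varrho^2=(\varrho^{-4})^{3/4}(\varrho^{20})^{1/4}$, also bounds this integral by $C(dq_\sigma)^{3/4}\Omega_I^{1/4}$. So the block contributes to (C.1) at most
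$$C\min\big\{\Omega_I^{1/2},\ (dq_\sigma)^{3/4}\Omega_I^{-1/4}\big\}.$$
The values $\Omega_I$ decrease geometrically, so these contributions sum to $C\sqrt{dq_\sigma}$. This proves (C.1), and hence Proposition C.1.

To prove the theorem, we first reduce to $d\le k$. The component of $u$ orthogonal to the span of the embeddings is an independent Gaussian, and it is constant along the flow. By symmetry, slopes in those directions have zero response and are $H$-orthogonal to the other parameters. So they do not affect $\mathcal C_v$.

Now let $\Lambda=\sum_\sigma\sqrt{\mathcal C_\sigma/q_\sigma}$. Then
$$\sqrt{\mathcal C_v}\le\sum_\sigma|v_\sigma|\sqrt{\mathcal C_\sigma}\le\|v\|_q\Lambda .$$
Lemma A.3 applies with $M=\int\Lambda\le Ck^3\min(d,k)$. ∎

## Appendix D. Proof of Theorem 2: the sharp order

We first prove the lower bound for arbitrary embeddings. For one-hot embeddings, we then show that the response is nearly diagonal, and we bound each diagonal term with constants independent of $k$.

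### D.1 The lower bound for arbitrary embeddings

Let $I=[r_-,r_+]$. By (A.2), Lemma A.1$(c)$, Cauchy–Schwarz and $V^{\rm ML}_{\alpha\alpha}\le q_\alpha$, every density $\lambda$ satisfies
$$\frac{V_{\alpha\alpha}(\lambda)}{V_{\alpha\alpha}^{\rm ML}}\ge\Big(\frac{K_\alpha(r_+)-K_\alpha(r_-)}{q_\alpha}\Big)^2\Big/\int_I\bar\lambda .\tag{D.1}$$

Take $q_\alpha=\exp(-M^\alpha)$ for $1\le\alpha\le k-1$, and let $M\to\infty$. Since $\int_{A_\alpha}p_0\le q_\alpha$, Cauchy–Schwarz gives
$$K_\alpha(r)\le q_\alpha(q_\alpha/q_0)^{1/2}e^{2r^2}.$$
This is $o(q_\alpha)$ at $r^2=M^\alpha/8$. By Lemma A.1$(c)$, we have $K_\alpha(r)=(1-o(1))q_\alpha$ at $r^2=C'M^\alpha$, where $C'$ depends only on the embedding.

For large $M$, the $k-1$ windows $\{M^\alpha/8\le r^2\le C'M^\alpha\}$ are disjoint. One of them has $\bar\lambda$-mass at most $1/(k-1)$, so (D.1) gives $\mathcal I(q)\ge(1-o(1))(k-1)$. If $\lambda$ is fixed, the masses of the windows tend to zero, and the ratio in (D.1) diverges. This proves Theorem 2$(a)$. ∎

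### D.2 Two facts about one-hot embeddings

From now on $x_\sigma=e_\sigma$, so $m=\pi$. The classes are ordered by decreasing probability, and constants are absolute.

**Lemma D.1.** *Let $r>0$ and $u\in A_\sigma(r)$. If $\alpha<\sigma$, then $u_\alpha\le u_\sigma$. If $\alpha>\sigma$, then $\pi_\alpha\le\pi_\sigma$.*

*Proof.* Along the flow,
$$\frac d{dr}(u_\alpha-u_\sigma)=\pi_\alpha-\pi_\sigma,\qquad\log\frac{\pi_\alpha}{\pi_\sigma}=\log\frac{q_\alpha}{q_\sigma}+r(u_\alpha-u_\sigma).$$
So the conditions $u_\alpha>u_\sigma$ and $\pi_\alpha>\pi_\sigma$, once they hold together, hold forever. This excludes $u_r/r\to e_\sigma$. If $q_\alpha\ge q_\sigma$, the first condition implies the second. If $q_\alpha\le q_\sigma$, the second implies the first. ∎

Fix $\alpha\ge1$. Write $u=re_\alpha+\xi$, and let $\xi'$ denote the coordinates of $\xi$ other than $\alpha$. Below, $\mathbb E$ and $\mathbb P$ refer to $\xi\sim\mathsf N(0,I_k)$. Define
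$$S(\xi')=\frac1r\log\sum_{\beta\ne\alpha}\frac{q_\beta}{q_\alpha}e^{r\xi_\beta}-r,\qquad X=S-\xi_\alpha,\qquad U=\operatorname{tr}\nabla^2S .$$
The gradient $\nabla S$ is a probability vector, so $S$ is $1$-Lipschitz and $U=r(1-|\nabla S|^2)\in[0,r]$. With $\chi(x)=1/(1+e^{-x})$, we have
$$1-\pi_\alpha=\chi(rX),\qquad\pi-e_\alpha=\chi(rX)\nabla X .$$

**Lemma D.2.** *We have $-2r\le J_\alpha'(r)\le-r$. Consequently $\mathbb ES=J_\alpha(r)/r$ has the sign of $r_\alpha-r$, and $|\mathbb ES|\ge|r-r_\alpha|/2$.*

*Proof.* Gaussian integration by parts gives $J_\alpha'=\mathbb E\langle\xi',\nabla S\rangle-2r=\mathbb EU-2r$. Since $J_\alpha(0)=\log\frac{1-q_\alpha}{q_\alpha}\ge0$, there is a unique zero $r_\alpha$, and $|J_\alpha(r)|\ge|r^2-r_\alpha^2|/2$. ∎

### D.3 Reduction to the diagonal

Let $r\ge R_0:=C_0(\log k)^{5/2}$, with $C_0$ large. We write $\lesssim$ for inequality up to a factor $(kr)^C$. Such factors are absorbed by any term $e^{-cr^2}$.

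Fix $\delta$ with $H[\delta]\le1$, normalized so that $\delta_0=0$. Then $L_\sigma[\delta]=\sum_{\alpha\ge1}\ell_{\sigma\alpha}$, where
$$\ell_{\sigma\alpha}=-\int_{A_\sigma}f_\alpha,\qquad f_\alpha=\nabla\cdot\big(p_\alpha(e_\alpha-\pi)\delta_\alpha\big).$$

Let $M_\alpha=\int\min(p_\alpha,p_0)$. Then $M_\alpha\ge2q_\alpha\Phi(-r/\sqrt2)$, so $q_\alpha e^{-r^2/4}\lesssim M_\alpha$. Lemma A.2 for the pair $(\alpha,0)$ gives $M_\alpha\le C\Omega$, and hence
$$|\delta_\alpha|+|\nabla\delta_\alpha|\lesssim\frac{1+|u|}{\sqrt{M_\alpha}},\qquad|f_\alpha|\lesssim\frac{(1+|u|)^2}{\sqrt{M_\alpha}}\,p_\alpha(1-\pi_\alpha).\tag{D.2}$$
Truncating at $|\xi|=\sqrt k+2r$ shows that, whenever $0\le g\le p_\alpha$,
$$\int(1+|u|)^4g\lesssim\int g+e^{-r^2/2}M_\alpha.\tag{D.3}$$
Next, $p_\alpha(1-\pi_\alpha)\le\sum_{\beta\ne\alpha}\min(p_\alpha,p_\beta)$. Each summand has integral at most $M_\alpha$, by symmetry and $q_\beta\le q_0$. Thus
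$$\int(1+|u|)^4p_\alpha(1-\pi_\alpha)\lesssim M_\alpha.\tag{D.4}$$

**Lemma D.3.** *If $\sigma\ne\alpha$, then $|\ell_{\sigma\alpha}|\le e^{-cr^2}\sqrt{q_\sigma}$.*

*Proof.* By (D.2), it suffices to bound $\int_{A_\sigma}(1+|u|)^2p_\alpha(1-\pi_\alpha)$ by $e^{-cr^2}\sqrt{q_\sigma M_\alpha}$. First,
$$\int(1+|u|)^2\min(p_\alpha,p_\sigma)\le\int(1+|u|)^2\sqrt{p_\alpha p_\sigma}\lesssim\sqrt{q_\alpha q_\sigma}\,e^{-r^2/4}\lesssim e^{-r^2/8}\sqrt{q_\sigma M_\alpha}.$$
If $\sigma<\alpha$, then $p_\alpha\le p_\sigma$ on $A_\sigma$ by Lemma D.1, and we are done.

If $\sigma>\alpha$, it remains to treat $g=\min(p_\alpha,p_\beta)$ with $\beta\notin\{\alpha,\sigma\}$. By Lemma D.1,
$$A_\sigma\subseteq\{u_\sigma\ge r/4\}\cup\{u_\alpha\le r/4\}.$$
Under $g$ the coordinate $u_\sigma$ is an independent standard Gaussian, so the first set has $g$-mass at most $M_\alpha e^{-r^2/32}$. The second has $p_\alpha$-mass at most $q_\alpha e^{-9r^2/32}\lesssim M_\alpha e^{-r^2/32}$. Also $\int_{A_\sigma}g\le q_\sigma$. Cauchy–Schwarz and (D.3) finish the proof. ∎

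Call $\alpha\ge1$ *active* if $M_\alpha\ge q_\alpha e^{-r^2/100}$. For inactive $\alpha$, Eqs. (D.2) and (D.4) give
$$|\ell_{\alpha\alpha}|\le e^{-cr^2}\sqrt{q_\alpha}.\tag{D.5}$$

**Lemma D.4.** *Let $H_\alpha=\int p_\alpha(1-\pi_\alpha)\delta_\alpha^2$. The sum of $H_\alpha$ over the active classes is at most $3$.*

*Proof.* We have
$$M_\alpha\le\int p_\alpha^{0.9}p_0^{0.1}=q_\alpha(q_0/q_\alpha)^{0.1}e^{-0.09r^2}.$$
So an active class has $q_\alpha\le q_0e^{-0.8r^2}$. Write $H_\alpha=\sum_{\beta\ne\alpha}\int w_{\alpha\beta}\delta_\alpha^2$, and consider two cases.

Suppose $q_\beta<q_0e^{-r^2/2}$. Then $\pi_\beta\le(p_\beta/p_0)^{1/4}$ gives $\int w_{\alpha\beta}\le q_\alpha e^{-r^2/16}$. By (D.2), (D.3) and activity, the term $\beta$ is at most $e^{-cr^2}$.

Suppose $q_\beta\ge q_0e^{-r^2/2}$, so that $\beta$ is not active. Use $\delta_\alpha^2\le2\delta_{\alpha\beta}^2+2\delta_\beta^2$. Either $\beta=0$ and $\delta_\beta=0$, or $q_0e^{-3r^2/4}\lesssim M_\beta$. In the latter case (D.2) gives
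$$\int p_\alpha\delta_\beta^2\lesssim q_\alpha/M_\beta\lesssim e^{-r^2/20}.$$
Each pair occurs at most once in this second case, so the total is at most $2H[\delta]+k^2e^{-cr^2}\le3$. ∎

### D.4 The critical-window calculation

**Lemma D.5.** *For active $\alpha$,*
$$|\ell_{\alpha\alpha}|\le C\sqrt{q_\alpha H_\alpha}\,e^{-|r-r_\alpha|}+C(kr)^{-2}\sqrt{q_\alpha}.$$

*Proof. Step 1: replacing the basin by an explicit set.* Let $E=\bigcup_{\sigma<\alpha}A_\sigma$. Since $\int f_\alpha=0$,
$$\ell_{\alpha\alpha}=\int_Ef_\alpha-\sum_{\sigma>\alpha}\ell_{\sigma\alpha}.$$
By Lemma D.3, the last sum is at most $e^{-cr^2}\sqrt{q_\alpha}$ in absolute value.

By Lemma D.1, $E\subseteq\{X\ge0\}$. Also $\int_{E^c}p\le kq_\alpha$ and $\pi_\alpha\le e^{-rX}$. So the set $E^c\cap\{X>y_0\}$ has $p_\alpha$-mass at most $kq_\alpha e^{-ry_0}$. By (D.2), (D.4) and Cauchy–Schwarz, the integral of $|f_\alpha|$ over it is $\lesssim\sqrt{q_\alpha}e^{-ry_0/2}$.

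Choose $y_0=C_1\log(kr)/r$ with $C_1$ large. For $C_0$ large, we have $y_0\le1$ and $y_0^2r\sqrt{\log k}\le C$. We obtain
$$|\ell_{\alpha\alpha}|\le\Big|\int_{X\ge0}f_\alpha\Big|+\int_{0\le X\le y_0}|f_\alpha|+C(kr)^{-2}\sqrt{q_\alpha}.\tag{D.6}$$

*Step 2: a one-dimensional estimate.* Let $g$ be affine on $\mathbb R$, let $S\in(-\infty,\infty]$, and put $Q^2=\int_{-\infty}^Sg^2\phi$. With $s_0=\min(S,0)$ and $\kappa=1+|s_0|$, we have $\phi\ge c\phi(s_0)$ on $[s_0-1/\kappa,s_0]$. Hence
$$g(s_0)^2+(g'/\kappa)^2\le C\kappa Q^2/\phi(s_0).$$
It follows that
$$g'^2\,\Phi(S)^{5/4}\le CQ^2,\qquad(1+|S|)\,|g(S-y)|\,\phi(S-y)\le Ce^{-S^2/8}Q,\tag{D.7}$$
where the second bound is for finite $S$ and $y\in[0,1]$.

We apply this to $g=\delta_\alpha$, viewed as a function of $\xi_\alpha$ with $\xi'$ fixed. Since $1-\pi_\alpha\ge1/2$ on $\{X\ge0\}$,
$$\mathbb EQ^2=\mathbb E[\delta_\alpha^2;X\ge0]\le2H_\alpha/q_\alpha .$$
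Put $\Upsilon=\mathbb Ee^{-S^2/4}$. Gaussian concentration and Lemma D.2 give $\Upsilon\le3e^{-(r-r_\alpha)^2/64}$. It therefore suffices to bound both integrals in (D.6) by $C\sqrt{q_\alpha H_\alpha}\,\Upsilon^{1/4}$.

*Step 3: the first integral.* We have $f_\alpha=-q_\alpha\nabla\cdot\big(\phi(\xi)\chi(rX)\delta_\alpha\nabla X\big)$, and $|\nabla X|^2\le2$. The divergence theorem, (D.7) and Cauchy–Schwarz give
$$\Big|\int_{X\ge0}f_\alpha\Big|=\frac{q_\alpha}2\Big|\mathbb E\big[\phi(S)|\nabla X|^2g(S)\big]\Big|\le C\sqrt{q_\alpha H_\alpha}\,\Upsilon^{1/2}.$$

*Step 4: the second integral.* Expanding the divergence, and using $\|\nabla X\|_1=2$,
$$|f_\alpha|\le q_\alpha\phi(\xi)\Big\{|\delta_\alpha|\big(2r\chi'(rX)+U+\|\xi'\|_\infty+|\xi_\alpha|\big)+2\|\nabla\delta_\alpha\|_\infty\Big\}.$$
Substitute $\xi_\alpha=S-y$, and use (D.7) and $\int_0^\infty r\chi'(ry)dy=1/2$. The second integral is at most
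$$Cq_\alpha\,\mathbb E\big[(1+y_0U+y_0\|\xi'\|_\infty)e^{-S^2/8}Q\big]+2q_\alpha\|\nabla\delta_\alpha\|_\infty\sup_{y\in[0,1]}\mathbb E\phi(S-y).\tag{D.8}$$

Consider the first term of (D.8). Since $U\le r$, Gaussian integration by parts gives
$$\mathbb E[U^2e^{-S^2/4}]\le r\,\mathbb E\big[(\langle\xi',\nabla S\rangle+\tfrac12S|\nabla S|^2)e^{-S^2/4}\big]\le Cr\sqrt{\log k}\;\Upsilon^{1/2}.$$
Likewise $\mathbb E[\|\xi'\|_\infty^2e^{-S^2/4}]\le C\log k\;\Upsilon^{1/2}$. By Cauchy–Schwarz and $y_0^2r\sqrt{\log k}\le C$, the first term is at most $C\sqrt{q_\alpha H_\alpha}\,\Upsilon^{1/4}$.

For the second term, let $\epsilon=\mathbb P(X\ge0)=\mathbb E\Phi(S)$. Given all coordinates but one, $\{X\ge0\}$ is a half-line or the whole line. The first bound in (D.7) and Jensen's inequality therefore give, for every coordinate $\beta$,
$$(\partial_\beta\delta_\alpha)^2\epsilon^{5/4}\le C\,\mathbb E[\delta_\alpha^2;X\ge0]\le CH_\alpha/q_\alpha .$$
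Also $\phi(S-y)\le C\Phi(S)^{5/8}e^{-S^2/8}$ for $y\in[0,1]$. Hölder's inequality then gives $\mathbb E\phi(S-y)\le C\epsilon^{5/8}\Upsilon^{3/8}$. The powers of $\epsilon$ cancel, and the second term is at most $C\sqrt{q_\alpha H_\alpha}\,\Upsilon^{3/8}$. ∎

### D.5 Putting everything together: proof of Theorem 2$(b)$

*Upper bound.* Combine Lemmas D.3–D.5, Eq. (D.5) and Cauchy–Schwarz. For $r\ge R_0$ we obtain
$$\mathcal C_v(r)\le C\sum_{\alpha\ge1}q_\alpha v_\alpha^2e^{-2|r-r_\alpha|}+Cr^{-4}\|v\|_q^2 .$$
For $r\le R_0$ we use Lemma A.1$(b)$. Set
$$\Lambda(r)=\max_{\alpha\ge1}e^{-|r-r_\alpha|}+R_0^3\,\mathbf 1_{r\le R_0}+r^{-2}\,\mathbf 1_{r>R_0}.\tag{D.9}$$
Then $\int\mathcal C_v/\Lambda\le C\|v\|_q^2$ and $\int\Lambda\le3N(q)+R_0^4+1$. Lemma A.3 gives $\mathcal I(q)\le CN(q)+C(\log k)^{10}$.

*Lower bound.* On $\{X>2\}$ we have $p_\alpha\le e^{-2r}p$. Together with Lemma D.1, this gives
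$$1-\mathbb P(X\ge0)-ke^{-r^2/4}\ \le\ \frac{K_\alpha(r)}{q_\alpha}\ \le\ \mathbb P(X\le2)+e^{-2r}.$$
The variable $X$ is $\sqrt2$-Lipschitz with mean $\mathbb ES$. By Lemma D.2 and Gaussian concentration, there are absolute constants $C_2,C_3$ such that, whenever $r_\alpha\ge C_3\sqrt{\log k}$,
$$K_\alpha(r_\alpha-C_2)\le q_\alpha/4,\qquad K_\alpha(r_\alpha+C_2)\ge3q_\alpha/4 .$$
Among these classes we can select $N'\ge cN(q)-C\sqrt{\log k}$ whose windows $[r_\alpha-C_2,r_\alpha+C_2]$ are disjoint. If $N'\ge1$, one of the windows has $\bar\lambda$-mass at most $1/N'$. Then (D.1) gives $\mathcal I(q)\ge N'/4$.

Finally, $N(q)\le k-1$ and $(\log k)^{10}\le Ck$. With part $(a)$, this proves $k-1\le\sup_q\mathcal I(q)\le Ck$. ∎
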